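\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite,hyperref}

\newtheorem{Problem}{Problem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\hC}{\widehat{\mathbf{C}}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\tr}{tr}

\title{The optimal sample complexity of blind centrality ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
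\maketitle

\begin{abstract}
We determine how many graph signals are needed to order two nodes by eigenvector centrality when the edges are hidden.
The model is that of Roddenberry and Segarra: the signals have bounded norm and arise by filtering white noise on the graph.
We find the optimal error exponent $\cI$ in closed form, as a function of the norm bound, the two leading covariance eigenvalues, and the centrality gap.
A linear-time algorithm reaches error probability $\eta$ with $O(\log(1/\eta)/\cI)$ signals, with no incoherence condition and no separate dependence on the number of nodes.
A tournament of robust tests attains the exponent exactly.
A matching lower bound holds on every connected graph, even if the graph is known up to an exchange of the two labels.
Finally, we show that the usual spectral method attains the optimal constant for small gaps, but can lose an unbounded factor elsewhere.
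\end{abstract}

\section{Introduction}\label{sec:intro}

Many questions about a network come down to deciding which of its members matter most.
Eigenvector centrality~\cite{bonacich} answers them through the leading eigenvector $u$ of the adjacency matrix.
In applications the edges are often unavailable, and one has only measurements taken at the nodes, such as opinions recorded in a population whose friendships are private.
Roddenberry and Segarra~\cite{rs20} showed that these graph signals can be enough to order the nodes, and gave a sufficient sample size.
This leaves a basic question open: \textit{What is the smallest number of graph signals from which any method can tell which of two nodes is more central?}

\vspace{1mm}\noindent
{\bf Related work.}
Consider $n$ nodes, signals of squared norm at most $m$, and leading covariance eigenvalues $\beta_1>\beta_2$, and put $\delta=\beta_1-\beta_2$.
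The main theorem of~\cite{rs20} states that, under an additional condition on the sampling error, the leading sample eigenvector orders two nodes with centrality gap above $\alpha$ with probability $1-\eta$ once
\begin{equation}\label{eq:old}
N\geq C\mu^4\,\frac{m\beta_1}{(\beta_1-\kappa)^2\alpha^2}\log\frac1\eta,\qquad \eta=n^{-t^2}.
\end{equation}
Here $\mu=n\|u\|_\infty^2\in[1,n]$, and $\kappa\in[\beta_2,\beta_1)$ is the induced $\ell_\infty$ norm of the covariance with its leading component removed.
The journal version~\cite{rs21} avoids $\mu$ and $\kappa$ by means of the Davis--Kahan theorem.
In our notation, that argument requires on the order of $m\beta_1\log(n/\eta)/(\delta\alpha)^2$ signals, together with a condition that fixes the sign of the eigenvector.
Norm bounds for colored inputs are given in~\cite{hewai}, and recovery of the whole graph is surveyed in~\cite{mateos}.

The literature on principal component analysis also applies.
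The $\ell_2$ bounds for Oja's algorithm~\cite{jain} remove $\log n$ from the leading term, which remains of order $m\beta_1/(\delta\alpha)^2$ in this model.
The entrywise bounds of~\cite{kumar} capture the variance of each coordinate up to logarithmic factors, after a burn-in that scales as $\delta^{-4}$.
Linear functionals of eigenvectors are estimated optimally for Gaussian data in~\cite{kln,li}, and bias corrections for smooth functionals of more general data are developed in~\cite{kl,chang}.
To our knowledge, these works do not determine the optimal error probability in the model of~\cite{rs20}, nor the order of its sample complexity over the whole parameter range.

\vspace{1mm}\noindent
{\bf Contributions.}
We make three contributions.
First, we replace~\eqref{eq:old} by
\[
N\geq C\,\frac{m}{\delta^2}\Big(\frac{\beta_2}{\alpha^2}+\beta_1\Big)\log\frac1\eta ,
\]
using a linear-time algorithm.
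Relative to~\cite{rs21}, this multiplies the requirement by $\beta_2/\beta_1+\alpha^2$ and removes both $\log n$ and the sign condition.
Second, we prove that this order is optimal on every connected graph, and we compute the exact constant as $\eta\to0$.
Third, we sharpen the guarantee for the spectral method of~\cite{rs20} and show that this method is not always optimal.

\section{Notation and background}\label{sec:background}

\noindent
{\bf Graphs, centrality, and filters.}
Let $\cG$ be a connected undirected graph on $n\geq3$ nodes whose adjacency matrix $\bA$ has eigenvalues $\lambda_1>\lambda_2\geq\dots\geq\lambda_n\geq-\lambda_1$.
Its eigenvector centrality $u$ is the positive unit eigenvector for $\lambda_1$.
A graph filter is a polynomial $\cH(\bA)=\sum_{k=0}^T\gamma_k\bA^k$ of any order $T$.
We write $\|\cdot\|$ for the Euclidean and operator norms, $e_i$ for the coordinate vectors, and $c,C$ for positive absolute constants.

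\vspace{1mm}\noindent
{\bf Probabilistic tools.}
Let $y_1,\dots,y_N\in\mathbb{R}^n$ be i.i.d.\ with $\|y_k\|^2\leq m$.
Put $\bC=\E y_1y_1^\top$, $b_1=\|\bC\|$, and $\hC=N^{-1}\sum_ky_ky_k^\top$.
The matrix Bernstein and Chernoff inequalities~\cite{tropp} give
\begin{equation}\label{eq:tropp}
\PP(\|\hC-\bC\|\geq t)\leq2n\exp\Big(\frac{-Nt^2}{2mb_1+2mt/3}\Big),\qquad
\PP(\|\hC\|\geq6b_1)\leq ne^{-4Nb_1/m}.
\end{equation}
For independent uniform signs $\sigma_k$, we also use
\begin{equation}\label{eq:rad}
\E\Big\|\sum_k\sigma_k\bS_k\Big\|\leq\Big(2\log(2n)\Big\|\sum_k\bS_k^2\Big\|\Big)^{1/2},\qquad
\E\sup_{z\in\mathcal Z}\Big|\sum_k\sigma_k\phi_k(z_k)\Big|\leq2\,\E\sup_{z\in\mathcal Z}\Big|\sum_k\sigma_kz_k\Big|.
\end{equation}
The first bound holds for fixed symmetric $n\times n$ matrices~\cite{tropp}.
The second holds for bounded $\mathcal Z\subset\mathbb{R}^N$ and $1$-Lipschitz functions with $\phi_k(0)=0$~\cite[Theorem 4.12]{lt}.

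\section{Blind comparison of two nodes}\label{sec:problem}

As in~\cite{rs20}, we observe $N$ independent copies of
\begin{equation}\label{eq:model}
y=\cH(\bA)w,\qquad \E w=0,\quad\E ww^\top=\bI,\quad\gamma_k\geq0,\quad\|y\|^2\leq m\ \text{ almost surely}.
\end{equation}
The covariance is $\bC=\cH(\bA)^2$, with eigenvalues $b_1\geq b_2\geq\cdots$.
Since $|\cH(\lambda_k)|\leq\cH(\lambda_1)$, we have $\bC u=b_1u$.

From now on, $\beta_1>\beta_2>0$ need only be bounds on the eigenvalues.
Fix nodes $i,j$ and a resolution $\alpha\in(0,1]$.
Let $\cM$ be the class of graphs, filters, and input laws that satisfy~\eqref{eq:model} with
\[
b_1\geq\beta_1,\qquad b_2\leq\beta_2,\qquad|u_i-u_j|\geq\alpha .
\]
We assume throughout that $m\geq2(\beta_1+\beta_2)$.
As $m\geq b_1$ always holds, this enlarges $m$ by a factor of at most four.

\begin{Problem}\label{prob}
Find the least $N=N^*(\eta)$ for which some rule, given $N$ signals, identifies the more central of $i$ and $j$ with probability at least $1-\eta$ under every model in $\cM$.
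\end{Problem}

The answer is expressed through
\begin{equation}\label{eq:I}
\boxed{\ \cI=-\log\Big(1-q+q\sqrt{1-r^2}\Big),\qquad q=\frac{\beta_1+\beta_2}{m},\qquad
r^2=\frac{\delta^2\alpha^2(2-\alpha^2)}{4\beta_1\beta_2+\delta^2\alpha^2(2-\alpha^2)},\ }
\end{equation}
where $\delta=\beta_1-\beta_2$ and $r>0$.
We also set
\[
\rho=\frac{\beta_2}{\beta_1},\quad\theta=\frac{\alpha}{\sqrt2},\quad a=\frac{e_i-e_j}{\sqrt2},\quad
c_0=\delta\theta\sqrt{1-\theta^2},\quad\Psi=\frac{m}{\delta^2}\Big(\frac{\beta_2}{\alpha^2}+\beta_1\Big),
\]
so that $r^2=c_0^2/(\beta_1\beta_2+c_0^2)$.

Our first rule, Algorithm~\ref{alg:walk}, rests on the identity
$(e_i-e_j)^\top\bC^K(e_i+e_j)=[\bC^K]_{ii}-[\bC^K]_{jj}$.
For large $K$ this difference has the sign of $u_i^2-u_j^2$, a fact familiar from walk-based centralities~\cite{benzi}.
A product of independent sample covariances estimates it without bias.
The iteration is the block power method of~\cite{mitliagkas,hardt}.
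The gain comes from the starting vector and from a schedule whose batches are large at both ends and small in the middle.

\begin{algorithm}[ht]
\caption{Comparison by closed walks}\label{alg:walk}
\begin{algorithmic}[1]
\STATE \textbf{INPUT:} a stream of signals, nodes $i,j$, and $m,\beta_1,\beta_2,\alpha,\eta$
\STATE Set $K=1+\lceil\log(4/\theta^2)/\log(1/\rho)\rceil$ and, for $1\leq t\leq K$,
\[
h_t=1+\theta^{-1}\rho^{\min(t-1,\,K-t)+1/2},\qquad h=\textstyle\sum_{t}h_t,\qquad N_t=\lceil12(m/\beta_1)hh_t\rceil
\]
\FOR{each of $\lceil5\log(1/\eta)\rceil$ runs}
\STATE Set $x\gets e_i+e_j$
\STATE For $t=1,\dots,K$, set $x\gets N_t^{-1}\sum y\,(y^\top x)$, summing over $N_t$ fresh signals
\STATE Vote for $i$ if $x_i>x_j$, and for $j$ otherwise
\ENDFOR
\STATE \textbf{OUTPUT:} a node with the most votes
\end{algorithmic}
\end{algorithm}

Our second rule, Algorithm~\ref{alg:tour}, compares candidate centrality vectors in pairs.
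Let $U_\pm$ be the set of nonnegative unit vectors $x$ with $\pm(x_i-x_j)\geq\alpha$.
For $x$ in one of these sets and $x'$ in the other, define
\begin{equation}\label{eq:psi}
\psi_{x,x'}(y)=\arsinh\Big(\nu\,\frac{(x+x')^\top y}{\|x+x'\|}\cdot\frac{(x-x')^\top y}{\|x-x'\|}\Big),\qquad\nu=\frac{qr}{\sqrt{\beta_1\beta_2}}.
\end{equation}
Note that $\psi_{x,x'}=-\psi_{x',x}$.
Building a procedure from pairwise tests is an idea of Le Cam and Birg\'e~\cite{lecam,birge}; see also~\cite{gjn} for tests derived from least favorable pairs.
The logarithmic damping of large observations is in the spirit of Catoni~\cite{catoni}.

\begin{algorithm}[ht]
\caption{Comparison by tournament}\label{alg:tour}
\begin{algorithmic}[1]
\STATE \textbf{INPUT:} signals $y_1,\dots,y_N$, nodes $i,j$, and $m,\beta_1,\beta_2,\alpha$
\STATE \textbf{OUTPUT:} $i$ if $\max_{x\in U_+}\min_{x'\in U_-}\sum_k\psi_{x,x'}(y_k)>0$, and $j$ otherwise
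\end{algorithmic}
\end{algorithm}

\section{Optimal finite rate analysis}\label{sec:main}

The following theorem is our main result.

\begin{Theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] For every model in $\cM$ and $\eta\in(0,1)$, Algorithm~\ref{alg:walk} errs with probability at most $\eta$.
It uses at most $650\,\Psi\lceil5\log(1/\eta)\rceil$ signals and $O(n)$ arithmetic operations per signal.
\item[(b)] For every model in $\cM$, every $N$, and every $\epsilon\in(0,1)$, Algorithm~\ref{alg:tour} errs with probability at most
\[
\exp\Big(-(1-\epsilon)N\cI+\frac{C}{\epsilon^3}\,\frac{\beta_1}{\beta_2}\log n\Big).
\]
\item[(c)] Let $\cG$ be any connected graph with $u_i-u_j=\alpha$, and let $\cG'$ be $\cG$ with the labels $i,j$ exchanged.
Suppose that $m\geq\beta_1+(n-1)\beta_2$.
For any rule that uses $N$ signals, the supremum of its error probability over the models in $\cM$ with graph $\cG$ or $\cG'$ is at least
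\[
\tfrac12\exp\big(-N\cI-2\sqrt{N\cI}\big).
\]
\end{enumerate}
\end{Theorem}

The condition on $m$ in (c) holds whenever $m$ is obtained from a bound on the input, because $b_1\sup\|w\|^2\geq n\beta_1$.
To compare the three parts, we record some elementary estimates.

\begin{Lemma}\label{lem:I}
We have $e^{\cI}-1\leq2\cI$ and
\[
\frac{qr^2}{2}\leq\cI\leq\min\Big\{2qr^2,\ \log2,\ \frac{q\delta^2\alpha^2}{4\beta_1\beta_2}\Big\},\qquad\frac{\Psi}{6}\leq\frac1{\cI}\leq8\Psi .
\]
\end{Lemma}
\begin{proof}
Put $z=q(1-\sqrt{1-r^2})$, so that $\cI=-\log(1-z)$ and $qr^2/2\leq z\leq qr^2\leq1/2$.
Hence $z\leq\cI\leq\min\{2z,\log2\}$, which also gives $e^\cI-1\leq2\cI$.
Since $1-z\geq\sqrt{1-r^2}$,
\[
\cI\leq\frac{z}{1-z}\leq q\Big(\sqrt{1+c_0^2/(\beta_1\beta_2)}-1\Big)\leq\frac{qc_0^2}{2\beta_1\beta_2}.
\]
Now use $\delta^2\alpha^2/4\leq c_0^2\leq\delta^2\alpha^2/2$.
This proves the third upper bound on $\cI$, and shows that $1/(qr^2)=q^{-1}(1+\beta_1\beta_2/c_0^2)$ lies between $\frac{m}{2\beta_1\delta^2}(\delta^2+2\beta_1\beta_2/\alpha^2)$ and $4\Psi$.
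The last bracket is at least $\beta_1^2$ and at least $2\beta_1\beta_2/\alpha^2$.
It is therefore at least $\frac23(\beta_1^2+\beta_1\beta_2/\alpha^2)$, so $1/(qr^2)\geq\Psi/3$.
\end{proof}

\begin{Corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:main}(c), for all $\eta\leq1/4$,
\[
c\,\Psi\log(1/\eta)\leq N^*(\eta)\leq C\,\Psi\log(1/\eta).
\]
Moreover, uniformly in all parameters,
\[
N^*(\eta)=(1+o(1))\,\frac{\log(1/\eta)}{\cI}\qquad\text{as}\quad\frac{\log(1/\eta)}{(\beta_1/\beta_2)\log n}\to\infty .
\]
\end{Corollary}
\begin{proof}
Part (c) gives $N^*\cI\geq\big(\sqrt{1+\log(1/(2\eta))}-1\big)^2$, which yields both lower bounds by Lemma~\ref{lem:I}.
The upper bounds follow from (a), and from (b) with $\epsilon\to0$ sufficiently slowly.
\end{proof}

\subsection{A guarantee that does not involve the graph size}

We expand a random matrix product into orthogonal terms, as is done for Oja's algorithm in~\cite{lunde,kumar}.

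\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Consider one run.
Put $\bD=\bC/b_1$, and write the sample covariance of batch $t$ as $b_1(\bD+\bE_t)$.
The matrices $\bE_t$ are symmetric, independent, and centered.
For a fixed vector $z$,
\begin{equation}\label{eq:step}
\E\|\bE_tz\|^2\leq\frac{\E[\|y\|^2(y^\top z)^2]}{b_1^2N_t}\leq g_t\,z^\top\bD z\leq g_t\|z\|^2,\qquad g_t:=\frac{m}{\beta_1N_t}.
\end{equation}
The batch sizes ensure that $\sum_tg_th_t^2\leq1/12$.

Let $f=(e_i-e_j)/(u_i-u_j)$ and $v=(e_i+e_j)/(u_i+u_j)$.
The vote is correct if
\[
W:=f^\top(\bD+\bE_K)\cdots(\bD+\bE_1)v>0 .
\]
Positivity of $u$ gives $u_i+u_j\geq|u_i-u_j|\geq\alpha$.
Thus each of $f,v$ equals $u$ plus a vector orthogonal to $u$ of norm at most $1/\theta$.
The matrix $\bD$ fixes $u$ and has norm at most $\rho$ on $u^\perp$, and $\rho^{K-1}\leq\theta^2/4$.
Consequently $\E W=f^\top\bD^Kv\geq3/4$.
Moreover, the vectors $f_t=\bD^{K-t}f$ and $v_t=\bD^{t-1}v$ satisfy
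\begin{equation}\label{eq:ends}
f_t^\top\bD f_t\leq h_t^2,\qquad v_t^\top\bD v_t\leq h_t^2,\qquad\min\{\|f_t\|^2,\|v_t\|^2\}\leq1+\rho^{K-1}/\theta^2\leq5/4 .
\end{equation}

Write $W-\E W=\sum_SW_S$, where $S$ runs over the nonempty subsets of $\{1,\dots,K\}$ and $W_S$ has the factor $\bE_t$ for $t\in S$ and $\bD$ elsewhere.
Distinct terms are uncorrelated.
If $S=\{t\}$, then $W_S=f_t^\top\bE_tv_t$.
Applying~\eqref{eq:step} to the longer of the two vectors and using~\eqref{eq:ends} gives $\E W_S^2\leq\frac54g_th_t^2$.
If $S=\{t_1<\dots<t_l\}$ with $l\geq2$, then
\[
W_S=(\bE_{t_l}f_{t_l})^\top\big(\bD^{t_l-t_{l-1}-1}\bE_{t_{l-1}}\cdots\bE_{t_1}v_{t_1}\big)
\]
is an inner product of independent vectors.
The Cauchy--Schwarz inequality and repeated use of~\eqref{eq:step} give $\E W_S^2\leq h_{t_1}^2h_{t_l}^2\prod_{t\in S}g_t$.
Since every $h_t\geq1$,
\[
\operatorname{Var}W\leq\tfrac54\Big(\prod_t(1+g_th_t^2)-1\Big)\leq\tfrac54(e^{1/12}-1)<0.11 .
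\]
By Chebyshev's inequality, a vote is wrong with probability at most $1/5$.
By Chernoff's bound, at least half of $M$ independent votes are wrong with probability at most $(4/5)^M\leq e^{-M/5}$.

It remains to count the signals.
Put $z_0=\sqrt\rho/(\theta(1-\rho))$.
The inequalities $2\log x\leq x$ and $\log(1/\rho)\geq1-\rho$ give
\[
K\leq3+\frac{\log(4\rho/\theta^2)}{\log(1/\rho)}\leq3+2z_0,\qquad h\leq K+2z_0\leq3+4z_0\leq5\sqrt{1+z_0^2}.
\]
Since $z_0^2=2\beta_1\beta_2/(\delta\alpha)^2$, one run uses at most $12(m/\beta_1)h^2+K\leq13(m/\beta_1)h^2\leq650\,\Psi$ signals.
\end{proof}

\subsection{The exact exponent}

The exponent $\cI$ comes from the following inequality, which holds for every admissible input law.

\begin{Lemma}\label{lem:test}
Take a model in $\cM$, and let $x$ belong to whichever of $U_\pm$ does not contain $u$. Then
\[
\E\,e^{-\psi_{u,x}(y)}\leq1-\frac{b_1}{\beta_1}\big(1-e^{-\cI}\big).
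\]
\end{Lemma}
\begin{proof}
Let $s$ and $d$ be the unit vectors along $u+x$ and $u-x$.
They are orthogonal, and $u=\sqrt{1-\vartheta^2}\,s+\vartheta d$ with $\vartheta=\|u-x\|/2$.
Since $|a^\top(u-x)|\geq2\theta$ and $u^\top x\geq0$, we have $\theta\leq\vartheta\leq1/\sqrt2$.
Put $X=s^\top y$ and $Y=d^\top y$.
Then $X^2+Y^2\leq m$ and
\[
e^{-\psi_{u,x}(y)}=\sqrt{1+\nu^2X^2Y^2}-\nu XY .
\]
For $z,z'\geq0$ define
\[
F(z,z')=\sqrt{\Big(\frac{z+z'}{m}\Big)^2+\nu^2zz'}-\frac{z+z'}{m}.
\]
This function is homogeneous of degree one and concave on the segment $z+z'=1$, so it is concave on the quadrant.
For $L\geq0$ the map $p\mapsto\sqrt{p^2+L}-p$ is nonincreasing.
Hence $\sqrt{1+\nu^2X^2Y^2}-1\leq F(X^2,Y^2)$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\,e^{-\psi_{u,x}(y)}-1\leq F(\E X^2,\E Y^2)-\nu\,\E XY .
\end{equation}

The plane spanned by $s,d$ contains the eigenvector $u$.
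The covariance of $(X,Y)$ therefore has eigenvalues $b_1$ and some $b'\in[0,b_2]$, and its off-diagonal entry is $c_1=(b_1-b')\vartheta\sqrt{1-\vartheta^2}$.
With $p=(b_1+b')/m$, the right side of~\eqref{eq:jensen} equals
\begin{equation}\label{eq:Phi}
\sqrt{p^2+\nu^2(b_1b'+c_1^2)}-p-\nu c_1 .
\end{equation}
This is nonincreasing in $c_1$, so we may replace $\vartheta$ by $\theta$.
By homogeneity, the result is $b_1g(b'/b_1)$, where
\[
g(t)=F\big(1-\theta^2+t\theta^2,\ \theta^2+t(1-\theta^2)\big)-\nu(1-t)\theta\sqrt{1-\theta^2}.
\]
The choice of $\nu$ gives $\nu^2(\beta_1\beta_2+c_0^2)=q^2r^2/(1-r^2)$ and $\nu c_0=qr^2/\sqrt{1-r^2}$.
Evaluating~\eqref{eq:Phi} at $(b_1,b',c_1)=(\beta_1,\beta_2,c_0)$, we find
\[
\beta_1g(\rho)=\frac{q}{\sqrt{1-r^2}}-q-\frac{qr^2}{\sqrt{1-r^2}}=e^{-\cI}-1<0 .
\]
Finally, $g$ is concave and $g(1)\geq0>g(\rho)$, so $g(t)\leq g(\rho)$ for $0\leq t\leq\rho$.
Taking $t=b'/b_1$ completes the proof.
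\end{proof}

A union bound over a net of rivals $x$ would add a term of order at least $n$ to the exponent.
We avoid it with a variant of the classical ghost-sample argument, in which a small random part of the data selects the most dangerous rival.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $x$ range over the compact set in Lemma~\ref{lem:test}, and put $f_x=-\psi_{u,x}$.
Whether $u\in U_+$ or $u\in U_-$, antisymmetry of $\psi$ shows that an error implies the event
\[
\mathcal A=\Big\{\max_x\sum_kf_x(y_k)\geq0\Big\}.
\]
Set $\chi=b_1/\beta_1\geq1$, $J=\chi N\cI$, and $\ell=(\beta_1/\beta_2)\log(2n)$.
Lemma~\ref{lem:I} gives $\cI\leq4\beta_1/m$ and $\nu^2m\leq4\cI/\beta_2$.
By~\eqref{eq:tropp}, the event $\mathcal B=\{\|\hC\|\leq6b_1\}$ fails with probability at most $ne^{-J}$.

Let $\tau=\epsilon/3$, and let $\xi_1,\dots,\xi_N$ be independent Bernoulli$(\tau)$ variables, independent of the data.
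Let $\hat x$ be a maximizer of $\sum_k\xi_kf_x(y_k)$, chosen as a measurable function of the signals with $\xi_k=1$.
Define
\[
Z=\sup_x\Big|\sum_k(\xi_k-\tau)f_x(y_k)\Big|,\qquad V=\sum_k(1-\xi_k)f_{\hat x}(y_k).
\]
Given the $\xi_k$ and the selected signals, the other signals are i.i.d.\ with their original law.
Lemma~\ref{lem:test} and Bernoulli's inequality therefore give
\begin{equation}\label{eq:V}
\E e^V\leq\big(1-\chi(1-\tau)(1-e^{-\cI})\big)^N\leq\big(e^{-\cI}(1+\tau(e^\cI-1))\big)^{\chi N}\leq e^{-(1-2\tau)J}.
\end{equation}

On $\mathcal A$, the definition of $\hat x$ implies $\sum_k\xi_kf_{\hat x}(y_k)\geq-Z$.
Since $\tau(1-\xi_k)=(1-\tau)\xi_k-(\xi_k-\tau)$, it follows that $V\geq-2Z/\tau$ on $\mathcal A$.

Now fix data in $\mathcal B$.
The function $\arsinh$ is $1$-Lipschitz, so symmetrization and~\eqref{eq:rad} give
\[
\E_\xi Z\leq2\,\E\sup_x\Big|\sum_k\sigma_k\xi_kf_x(y_k)\Big|
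\leq4\nu\,\E\Big\|\sum_k\sigma_ky_ky_k^\top\Big\|
\leq4\nu\sqrt{12\,mNb_1\log(2n)}\leq28\sqrt{J\ell}.
\]
Thus, given any data in $\mathcal A\cap\mathcal B$, we have $V\geq-112\sqrt{J\ell}/\tau$ with probability at least $1/2$.
Markov's inequality and~\eqref{eq:V} now yield
\[
\PP(\mathcal A)\leq ne^{-J}+2\exp\Big(-(1-2\tau)J+\frac{112\sqrt{J\ell}}{\tau}\Big)
\leq(n+2)\exp\Big(-(1-3\tau)J+\frac{56^2\ell}{\tau^3}\Big).
\]
The claim follows because $J\geq N\cI$.
\end{proof}

\subsection{A lower bound on every graph}

We first show that every connected graph can imitate a spiked covariance model.

\begin{Lemma}\label{lem:real}
Let $\cG$ be connected with $|u_i-u_j|\geq\alpha$, and let $m\geq\beta_1+(n-1)\beta_2$.
Let $P$ be a centered law on $\{\|y\|^2\leq m\}$ with covariance $\bC_*=\beta_2\bI+\delta uu^\top$.
For every $\zeta\in(0,1)$, some model in $\cM$ with graph $\cG$ has a signal law within total variation distance $\zeta$ of $P$.
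\end{Lemma}
\begin{proof}
Put $\phi(\lambda)=(\lambda+\lambda_1)/(2\lambda_1)$, so that $\phi(\lambda_k)\in[0,1)$ for $k\geq2$.
Let $\cH=\gamma+\gamma'\phi^T$, where
\[
\gamma'=\frac{\sqrt{\beta_1}-\sqrt{\beta_2}}{1-\phi(\lambda_2)^T},\qquad\gamma=\sqrt{\beta_1}-\gamma' .
\]
Then $\cH(\lambda_1)=\sqrt{\beta_1}$ and $\cH(\lambda_2)=\sqrt{\beta_2}$, and $\gamma\to\sqrt{\beta_2}$ as $T\to\infty$.
For large $T$, the filter thus has nonnegative coefficients and $\cH(\bA)$ is positive definite.
Also, $\bC_T=\cH(\bA)^2$ has leading eigenvalues $\beta_1,\beta_2$, satisfies $\bC_T\preceq\bC_*$, and converges to $\bC_*$.

Take $T$ so large that $\bS=(\bC_T-(1-\zeta)\bC_*)/\zeta$ is positive definite.
Since $\bS\preceq\bC_*$, we have $\tr\bS\leq m$.
Let $P'$ be the law of $\pm\sqrt{\tr\bS}\,z$, where the sign is uniform and $z$ is drawn from an orthonormal eigenbasis of $\bS$ with probabilities proportional to the eigenvalues.
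If $y$ has law $(1-\zeta)P+\zeta P'$, then it is centered, has covariance $\bC_T$, and satisfies $\|y\|^2\leq m$.
Hence $w=\cH(\bA)^{-1}y$ is an admissible input.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Write $u=\sqrt{1-\theta^2}\,s+\theta a$ with $s\perp a$ a unit vector.
Exchanging the labels reverses $a$ and fixes $a^\perp$.
In the basis $(s,a)$ of their span, $\bC_*$ has diagonal entries $c_s=\beta_2+\delta(1-\theta^2)$ and $c_a=\beta_2+\delta\theta^2$, and off-diagonal entry $c_0=r\sqrt{c_sc_a}$.

Define laws $P_\pm$ as follows.
With probability $q$, let
\[
y=\sigma q^{-1/2}\big(\sqrt{c_s}\,s+\omega\sqrt{c_a}\,a\big),
\]
where $\sigma,\omega$ are independent signs with $\E\sigma=0$ and $\E\omega=\pm r$.
This vector has squared norm $m$.
Otherwise, draw $y$ uniformly from the sphere in $\{s,a\}^\perp$ of squared radius $(n-2)\beta_2/(1-q)\leq m$.
Then $P_+$ has covariance $\bC_*$, and $P_-$ has the corresponding covariance for $\cG'$.
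By Lemma~\ref{lem:real} with $\zeta\to0$, it suffices to bound the error in testing $P_+^{\otimes N}$ against $P_-^{\otimes N}$.

We use the standard tilting argument (cf.~\cite{sgb}).
The Hellinger affinity of $P_+$ and $P_-$ is $1-q+q\sqrt{1-r^2}=e^{-\cI}$, so $dP_0=e^\cI\sqrt{dP_+dP_-}$ is a probability law.
Under $P_0$, the variable $\Lambda=\frac12\log(dP_+/dP_-)$ is symmetric and $\E_0\cosh\Lambda=\E_0e^\Lambda=e^\cI$.
Thus $\E_0\Lambda^2\leq2(e^\cI-1)\leq4\cI$.
By Jensen's inequality, the two error probabilities of any test sum to at least
\[
\int\min\big(dP_+^{\otimes N},dP_-^{\otimes N}\big)=e^{-N\cI}\,\E_0\exp\Big(-\Big|\sum_k\Lambda(y_k)\Big|\Big)\geq\exp\big(-N\cI-2\sqrt{N\cI}\big).\qedhere
\]
\end{proof}

The construction explains~\eqref{eq:I}.
In the hardest instance, only a fraction $q$ of the signals carries information about the pair, and each of these is a coin toss with bias $r$.

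\subsection{Erd\H{o}s--R\'enyi graphs}

Consider the example studied in~\cite{rs20}: an Erd\H{o}s--R\'enyi graph with edge probability $p$, where $np\geq C\log n$, and the filter $\cH(\bA)=\bA$.
With high probability $\|\bA-\E\bA\|=O(\sqrt{np})$~\cite{lei}, so we may take $\beta_1\asymp(np)^2$ and $\beta_2\asymp np$.
Then
\[
\Psi\asymp\frac{m}{(np)^2\alpha^2}\Big(\frac1{np}+\alpha^2\Big),
\]
whereas the bounds of~\cite{rs20,rs21} are at least of order $m/(np\,\alpha)^2$.
Since $u$ is a unit vector, $99\%$ of its entries are at most $10/\sqrt n$.
For any pair of such nodes with distinct centralities, Theorem~\ref{thm:main}(a) saves a factor of the order of the mean degree $np$.

\section{The spectral method revisited}\label{sec:pca}

The method of~\cite{rs20} ranks the nodes by a leading unit eigenvector $\hat u$ of $\hC$, and it needs no tuning.
We choose the sign so that the positive part of $\hat u$ has norm at least that of its negative part.
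If a unit vector $z$ has $u^\top z>1/\sqrt2$, then its positive part has norm above $1/\sqrt2$, so this convention selects $z$ over $-z$.

\begin{Theorem}\label{thm:pca}
\begin{enumerate}
\item[(a)] For every model in $\cM$, the spectral method orders $i,j$ correctly with probability at least $1-\eta$ if
\begin{equation}\label{eq:pca}
N\geq\frac{\log(2/\eta)}{\cI}+300\,\frac{m\beta_1}{\delta^2\alpha}\log\frac{4n}{\eta}.
\end{equation}
\item[(b)] In the setting of Theorem~\ref{thm:main}(c), let $\alpha\leq1/10$ and $\beta_2=\alpha^2\beta_1$.
Let $\mathrm{err}_N$ be the supremum of the error probability of the spectral method over the models in $\cM$ with graph $\cG$.
Then
\[
\limsup_{N\to\infty}N^{-1}\log(1/\mathrm{err}_N)\leq C\alpha\log(1/\alpha)\,\cI .
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
(a) We use the standard first-order expansion of an eigenvector.
Assume that $a^\top u\geq\theta$.
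Put $B=m\beta_1/\delta^2$, $L=\log(2/\eta)$, $L'=\log(4n/\eta)$, and $\epsilon=\sqrt{3BL'/N}\leq1/10$.
Let $\Delta=b_1-b_2$, $\bE=\hC-\bC$, and $\bQ=\bI-uu^\top$, and let $\bR$ be the pseudoinverse of $b_1\bI-\bC$.
Since $m/\Delta\leq mb_1/\Delta^2\leq B$, \eqref{eq:tropp} gives $\|\bE\|\leq\epsilon\Delta$ with probability at least $1-\eta/2$.

On this event, the top eigenvalue $\hat b$ of $\hC$ satisfies $|\hat b-b_1|\leq\epsilon\Delta$.
The identity $(\hat b\bI-\bC)\bQ\hat u=\bQ\bE\hat u$ then gives $\|\bQ\hat u\|\leq\epsilon/(1-\epsilon)$.
By the sign convention, $\hat u$ is a positive multiple of $u+z$ with $z\perp u$ and $\|z\|\leq2\epsilon$.
The same identity yields $z=\bR\bE u+\bR(\bE-(\hat b-b_1)\bI)z$, so $\|z-\bR\bE u\|\leq4\epsilon^2$.

The number $a^\top\bR\bE u$ is an average of $N$ independent copies of $XY/\Delta$, where $X=u^\top y$ and $Y=\Delta\,a^\top\bR y$.
Here $\E XY=0$, $X^2+Y^2\leq m$, $\E X^2=b_1$, and $\E Y^2\leq b_2$.
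We have $X^2Y^2\leq mX^2Y^2/(X^2+Y^2)$, and $(t,t')\mapsto tt'/(t+t')$ is concave and nondecreasing.
Hence
\[
\frac{\E X^2Y^2}{\Delta^2}\leq\frac{mb_1b_2}{(b_1+b_2)\Delta^2}\leq\frac{\beta_1\beta_2}{q\delta^2}\leq\frac{\theta^2}{2\cI}.
\]
The middle step uses $b_1\geq\beta_1$ and $b_2/b_1\leq\rho$, and the last uses Lemma~\ref{lem:I}.
By the scalar Bernstein inequality, $a^\top\bR\bE u\geq-\theta\sqrt{L/(N\cI)}-BL/(3N)$ with probability at least $1-\eta/2$.
On both events,
\[
a^\top(u+z)\geq\theta-\theta\sqrt{\frac{L}{N\cI}}-\frac{13BL'}{N}\geq\frac{\theta}{2N}\Big(N-\frac L\cI-\frac{26BL'}{\theta}\Big)>0 .
\]

(b) Write $a=\theta u+\sqrt{1-\theta^2}\,v$ with $v\perp u$ a unit vector, and put $p=\beta_2/m$.
Up to a uniform sign, let $y$ equal $\sqrt{m/2}\,(u+v)$, $\sqrt{m/2}\,(u-v)$, or $\sqrt m\,u$, with probabilities $p$, $p$, and $\delta/m$.
With the remaining probability $1-q$, draw $y$ from the sphere used in the proof of Theorem~\ref{thm:main}(c).
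This law has covariance $\bC_*$.
By Lemma~\ref{lem:real}, its error probability is a lower bound on $\mathrm{err}_N$.

Let $K_+,K_-,K_0$ count the signals of the first three types, and put $k=\lceil8\alpha N\beta_1/m\rceil$.
Then $k/N\to8\alpha\beta_1/m\leq0.4$, and
\[
\PP(K_-=k)\geq(Np/k)^ke^{-2Np}=\exp\Big(-\frac{N\beta_1}{m}\big(8\alpha\log(8/\alpha)+2\alpha^2+o(1)\big)\Big).
\]
The matrix $\hC$ is block diagonal with respect to $\operatorname{span}(u,v)$ and its complement.
Given $K_-=k$, the law of large numbers shows that the following hold with probability tending to one:
$\beta_1/2<mK_0/N<2\beta_1$, $K_+\leq k/2$, and the complementary block has norm below $\beta_1/2$.
In that case $\hat u=u\cos\varphi-v\sin\varphi$ with $0<\varphi<\pi/4$, where
\[
\tan2\varphi=\frac{K_--K_+}{K_0}\geq2\alpha>\tan(2\arcsin\theta).
\]
Thus $a^\top\hat u=\sin(\arcsin\theta-\varphi)<0$, and the pair is reversed.
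To conclude, note that $\cI\geq1/(8\Psi)\geq\beta_1/(17m)$ for these parameters.
\end{proof}

At the confidence level $\eta=n^{-t^2}$ of~\cite{rs20}, with $t\geq1$, the second term of~\eqref{eq:pca} is $O(\alpha\beta_1/\beta_2)$ times the first.
The spectral method therefore attains the optimal constant as $\eta\to0$ and $\alpha\beta_1/\beta_2\to0$.
Part (b) shows that some restriction of this kind is needed.
When $\beta_2/\beta_1=\alpha^2$, rare large signals make its sample complexity at high confidence exceed the optimum by a factor of order at least $1/(\alpha\log(1/\alpha))$.

\section{Conclusions and future work}\label{sec:conclusion}

For the bounded white-noise model of~\cite{rs20} with $m\geq\beta_1+(n-1)\beta_2$, we have determined the sample complexity of ordering two nodes.
It is $\log(1/\eta)/\cI$ up to absolute constants for every $\eta\leq1/4$, and up to a factor $1+o(1)$ at high confidence.
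In this worst-case sense, knowing the entire graph except for the labels of the two nodes does not help.

Several questions remain.
Algorithms~\ref{alg:walk} and~\ref{alg:tour} take the class parameters as inputs, and we do not know a polynomial-time implementation of the second.
We also do not know whether the term $(\beta_1/\beta_2)\log n$ in Theorem~\ref{thm:main}(b) can be removed.
Lastly, the lower bound uses filters of high order and inputs whose coordinates are uncorrelated but dependent.
The model allows both, but narrower models may admit smaller sample sizes.

\end{document}
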